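\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\KK}{\mathrm{K}}
\newcommand{\KA}{\mathrm{KM}}
\newcommand{\m}{\mathrm{M}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal Prediction as a Test of Martin-L\"of Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a limit computable measure $H$ that dominates Solomonoff's a priori probability and whose prediction errors characterize randomness for all computable measures at once. For every computable measure $P$, a sequence whose prefixes have positive probability is Martin-L\"of random if and only if the squared Hellinger distances between the predictions of $H$ and $P$ have a finite sum along it. On a string with randomness deficiency $D$, the sum of squared errors is at most $(\frac{\ln 2}{2}+o(1))D$. The constant is optimal, and the previously published bounds were exponential in~$D$. If the conditional probabilities of $P$ are bounded away from zero, the total Kullback--Leibler error equals the deficiency up to $O(D^{2/3}\log D)$. The lower-order terms in both estimates depend on~$P$.
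\end{abstract}

\section{Introduction}

A \emph{semi-measure} is a non-negative function $N$ on binary strings with $N(\Lambda)\le1$ and $N(x0)+N(x1)\le N(x)$, where $\Lambda$ is the empty string. It is a \emph{measure} if these inequalities are equalities. Its prediction for the bit after $x$ is $N(b\cnd x)=N(xb)/N(x)$, and we write $N_x$ for the pair $(N(0\cnd x),N(1\cnd x))$. Following~\cite{mil}, we assume that computable measures have rational values that can be computed exactly. We write $y\preceq x$ if $y$ is a prefix of $x$, and $y\prec x$ if it is a proper prefix. The symbol $\log$ denotes the binary logarithm.

Fix a universal lower semi-computable semi-measure $\m$, the \emph{a priori probability}. Every lower semi-computable semi-measure $N$ satisfies $N\le 2^{\KK(N)+O(1)}\m$, where $\KK(N)$ is the least prefix complexity of a program for $N$~\cite{suv}. Solomonoff showed that, on average, $\m$ learns every computable measure.

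\begin{theorem}[\cite{sol}]\label{th:sol}
If $P$ is a computable measure, then
\[
\sum_x P(x)\,(\m(0\cnd x)-P(0\cnd x))^2\le\frac{\ln2}{2}\,\KK(P)+O(1).
\]
The same holds with $\m$ replaced by any measure that is at least $c\m$ for a constant $c>0$.
\end{theorem}

On which individual sequences does learning succeed? The natural candidates are the Martin-L\"of random ones. Define the \emph{randomness deficiency} of $x$ by
\[
d(x\cnd P)=\log\frac{\m(x)}{P(x)}.
\]
By the Schnorr--Levin theorem~\cite{suv}, a sequence $\omega$ is Martin-L\"of random with respect to $P$ if and only if $d(x\cnd P)$ is bounded over $x\prec\omega$.

For $\m$ itself this answer is wrong. Hutter and Muchnik~\cite{hm} found a universal semi-measure whose predictions fail to converge on a random sequence, and Lattimore and Hutter~\cite{lh} showed that every universal mixture has this defect.

Positive results were obtained by giving up domination of $\m$. Hutter and Muchnik~\cite{hm} used a mixture of computable measures with rapidly decreasing weights. Their bound for its total error is exponential in the deficiency and doubly exponential in $\KK(P)$. Milovanov~\cite{mil} predicted with the best explanation of the data, the computable measure $Q$ that minimizes $3\KK(Q)-\log Q(x)$. On a sequence of deficiency $D$ he bounded the sum of squared errors by
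\[
O\bigl((\KK(P)+D)\,2^{(3\KK(P)+D)/2}\bigr).
\]
These results go in one direction: randomness implies a finite error.

An exact answer is known when the predictor is computable and the sequence is random for it. A \emph{forecast} is a probability distribution $p=(p_0,p_1)$ on $\{0,1\}$. For two forecasts put
\[
\Hel(h,p)=\sum_b\bigl(\sqrt{h_b}-\sqrt{p_b}\bigr)^2,\qquad
\KL(h,p)=\sum_b h_b\log\frac{h_b}{p_b}.
\]

\begin{theorem}[\cite{vovk}]\label{th:vovk}
Let $P$ and $Q$ be computable measures. Let $\omega$ be random with respect to $Q$, and let $P(x)>0$ for all $x\prec\omega$. Then $\omega$ is random with respect to $P$ if and only if $\sum_{x\prec\omega}\Hel(Q_x,P_x)<\infty$.
\end{theorem}

We show that a single universal predictor can play the role of $Q$ for all $P$ and all sequences.

\begin{theorem}\label{th:crit}
There is a measure $H\ge2^{-8}\m$, computable with an oracle for the halting problem, with the following property. Let $P$ be a computable measure, and let $P(x)>0$ for all $x\prec\omega$. Then
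\[
\omega\text{ is Martin-L\"of random with respect to }P
\iff
\sum_{x\prec\omega}\Hel(H_x,P_x)<\infty .
\]
\end{theorem}

Since $H$ dominates $\m$, it satisfies Solomonoff's bound for the expected error. The next two theorems concern the same $H$. The first says that Solomonoff's bound holds on each string, with the same leading constant and with deficiency in place of complexity.

\begin{theorem}\label{th:upper}
Let $P$ be a computable measure, let $P(z)>0$, and put $D=\max\{2,d(z\cnd P)\}$. Then
\begin{align*}
\sum_{x\prec z}(H(0\cnd x)-P(0\cnd x))^2&\le\frac{\ln2}{2}\,D+O(D^{2/3}\log D),\\
\sum_{x\prec z}\Hel(H_x,P_x)&\le D\ln 2+O(D^{2/3}).
\end{align*}
The hidden constants depend on $P$, but not on $z$ or its length.
\end{theorem}

Call $P$ \emph{non-degenerate} if all its conditional probabilities are at least some $\delta>0$. For such measures the deficiency can be read off from the errors.

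\begin{theorem}\label{th:equal}
Let $P$ be a non-degenerate computable measure. For every string $z$, with $D=\max\{2,d(z\cnd P)\}$,
\[
\sum_{x\prec z}\KL(H_x,P_x)=d(z\cnd P)+O(D^{2/3}\log D).
\]
The hidden constant depends only on $P$.
\end{theorem}

For the uniform measure, $\KL(H_x,P_x)$ is $1$ minus the Shannon entropy of $H_x$. This gives a formula for the a priori complexity $\KA(z)=-\log\m(z)$.

\begin{corollary}
For every string $z$, the sum of the Shannon entropies of the forecasts $H_x$ over $x\prec z$ equals $\KA(z)+O(D^{2/3}\log D)$, where $D=\max\{2,|z|-\KA(z)\}$.
\end{corollary}

Here is the idea of the construction. A fixed point argument gives a measure $H$ that dominates $\m$ and whose total error against $P$ is close to $\log(H/P)$. But such an $H$ is not computable, and nothing prevents it from getting far ahead of $\m$. In that case $\log(H/P)$ is no longer the deficiency. So we use this method only until $H$ has built up a lead over $\m$. Then we switch to a simple computable explanation of the data, which cannot get much further ahead of $\m$. We keep it until the lead is spent. Apart from finitely many initial switches, the lead can be spent only if the deficiency with respect to $P$ grows, so there are few switches.

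The fixed point argument is the \emph{defensive forecasting} of Vovk, Takemura and Shafer~\cite{vts}, which goes back to Levin's neutral measure~\cite{levin}. Our main tests come from the proofs of Theorem~\ref{th:vovk} and its variants~\cite{vovk,fuj,vovk2}. The use of a single simple explanation on random sequences follows~\cite{mil}. Among recent related results, Huttegger, Walsh and Zaffora Blando~\cite{hwz} characterize $P$-randomness by merging with all computable measures in a class that depends on $P$. Li, Mao, Teng and Yang~\cite{lmty} bound the expected error when the best explanation is found only approximately.

Sections~\ref{sec:tests} and~\ref{sec:def} prepare the tools, and Section~\ref{sec:H} defines $H$. Theorems~\ref{th:upper} and~\ref{th:equal} are proved in Section~\ref{sec:finite}, and Theorem~\ref{th:crit} in Section~\ref{sec:infinite}. Section~\ref{sec:lower} shows that the constant $\frac{\ln2}{2}$ is optimal and that the remainder in Theorem~\ref{th:equal} cannot be $O(\sqrt D)$.

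\section{Tests against a forecaster}\label{sec:tests}

For a positive forecast $h$ and $\alpha\ne1$, the R\'enyi divergence is
\[
R_\alpha(h,p)=\frac1{\alpha-1}\log\sum_b h_b^\alpha p_b^{1-\alpha}.
\]
We need the following standard estimates; the second one in (a) is due to Gilardoni~\cite{gil}.

\begin{lemma}\label{lem:div}
\textup{(a)} We have $\Hel(h,p)\le R_{1/2}(h,p)\ln2$, and $(h_0-p_0)^2\le\frac{\ln2}{2\alpha}R_\alpha(h,p)$ for $0<\alpha<1$.

\textup{(b)} If $p_0,p_1\ge\delta$ and $0<|\alpha-1|\le\frac12$, then
\[
\KL(h,p)=O(\Hel(h,p)),\qquad |R_\alpha(h,p)-\KL(h,p)|=O(|\alpha-1|\,\KL(h,p)),
\]
with constants that depend only on $\delta$.
\end{lemma}

\begin{proof}
(a) The first claim follows from $R_{1/2}=-2\log(1-\Hel/2)$. For the second, let $t$ be the forecast proportional to $h^\alpha p^{1-\alpha}$. Then
\[
(1-\alpha)R_\alpha(h,p)=\alpha\KL(t,h)+(1-\alpha)\KL(t,p).
\]
By Pinsker's inequality this is at least $\frac2{\ln2}\bigl(\alpha(t_0-h_0)^2+(1-\alpha)(t_0-p_0)^2\bigr)$, which is at least $\frac2{\ln2}\alpha(1-\alpha)(h_0-p_0)^2$.

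(b) We have $\KL\cdot\ln2\le\sum_b(h_b-p_b)^2/p_b=O(\Hel)$. In particular, $\KL=O(1)$. Put $u_b=h_b/p_b\le1/\delta$ and $\Phi(\alpha)=\sum_bp_bu_b^\alpha$. Then $\Phi(1)=1$ and $\Phi'(1)=\KL\cdot\ln2$. On $[\frac12,\frac32]$,
\[
\Phi''(\alpha)=\sum_bp_bu_b^\alpha\ln^2u_b=O((h_0-p_0)^2)=O(\KL).
\]
Hence $\log\Phi(\alpha)=(\alpha-1)\KL+O((\alpha-1)^2\KL)$.
\end{proof}

Suppose that a positive forecast $h$ is announced before each bit. At each step a \emph{test} chooses, depending on the past, a continuous map $t$ from positive forecasts to forecasts. Its \emph{capital} starts at $1$ and is multiplied by $t(h)_b/h_b$ when the bit $b$ appears. Its \emph{gain} over some steps is the increase of the logarithm of its capital. It \emph{abstains} if $t(h)=h$.

\begin{lemma}[defensive forecasting]\label{lem:df}
Consider countably many tests with positive weights $w_\tau$, where $\sum_\tau w_\tau\le1$. Positive rational forecasts can be chosen so that the capital of each test $\tau$ always stays below $2/w_\tau$. If the weights and their sum are computable, the choice is computable from the tests.
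\end{lemma}

\begin{proof}
At step $n\ge1$, let $W_\tau$ be $w_\tau$ times the capital of $\tau$. Put $W=\sum_\tau W_\tau$ and $\epsilon=2^{-n}$. The continuous map
\[
h\mapsto\frac{\sum_\tau W_\tau t_\tau(h)+(\epsilon/2,\epsilon/2)}{W+\epsilon}
\]
takes all positive forecasts into a closed segment of positive forecasts, so it has a fixed point. At this point $\sum_\tau W_\tau t_\tau(h)_b/h_b<W+\epsilon$ for both $b$. These strict inequalities also hold at some rational $h$, which we choose. Thus $W<2$ at all times.

No capital exceeds the inverse of the probability assigned to the past bits. So the series converge effectively, and $h$ can be found by search.
\end{proof}

Fix a G\"odel numbering $Q_1,Q_2,\dots$ of the partial computable functions from strings to rational forecasts. We call them \emph{forecasters}. A forecaster $F$ \emph{reaches} $x$ if it halts on all proper prefixes of $x$. It is \emph{alive} at $x$ if it halts on $x$ as well, and then its output is denoted by $F_x$. Let $F(x)$ be the product of the probabilities that $F$ assigns to the bits of $x$ if $F$ reaches $x$, and $0$ otherwise. This is a lower semi-computable semi-measure, and we define $d(x\cnd F)$ as before. Every computable measure arises from a total forecaster.

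With each $Q_i$ we associate tests of two kinds. Below, $p$ is the current forecast of $Q_i$. All these tests abstain when $Q_i$ is not alive.

For $\alpha=1\pm2^{-r}$ with $r=1,2,\dots$, the \emph{power test} $(i,\alpha)$ takes $t(h)_b$ proportional to $h_b^\alpha p_b^{1-\alpha}$. It abstains if $\alpha>1$ and $p$ has a zero coordinate. Otherwise its gain on the bit $b$ is
\begin{equation}\label{eq:gain}
(\alpha-1)\Bigl(\log\frac{h_b}{p_b}-R_\alpha(h,p)\Bigr).
\end{equation}

The two \emph{auxiliary tests} take $t(h)_b$ proportional to $h_b\exp(\phi_b)$ and to $h_b\exp(\phi_b^2)$, where $\phi_b=(h_b-p_b)/(h_b+p_b)$. They give a pathwise form of one half of the Kabanov--Liptser--Shiryaev criterion~\cite{kls}; compare~\cite{vovk2}.

\begin{lemma}\label{lem:aux}
Consider infinitely many steps in which $Q_i$ is alive and gives positive probability to each observed bit. Suppose that $\sum\Hel(h,p)<\infty$ and that both auxiliary tests for $Q_i$ have bounded capital. Then the partial products of $h_b/p_b$ over the observed bits are bounded.
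\end{lemma}

\begin{proof}
Let $\chi=\sum_b(h_b-p_b)^2/(h_b+p_b)\le2\Hel(h,p)$. Then $\sum_bh_b\phi_b=\chi/2$ and $\sum_bh_b\phi_b^2\le\chi$. Since $e^u\le1+u+u^2$ for $|u|\le1$, both normalizing sums are at most $1+2\chi$. Their partial products are therefore bounded.

It follows that the partial sums of $\phi_b$ and of $\phi_b^2$ over the observed bits are bounded above. In particular $\phi_b\to0$. So at all but finitely many steps
\[
\ln\frac{h_b}{p_b}=\ln\frac{1+\phi_b}{1-\phi_b}\le2\phi_b+\phi_b^2 .
\]
Each of the remaining steps contributes a finite factor.
\end{proof}

Next we define the explanations that our predictor will use. They must withstand the power tests on intervals whose starting points they do not know. For this purpose we restart the tests, a device familiar from adaptive online learning~\cite{hs}. For an integer $\ell\ge0$, \emph{copy $\ell$} of a test abstains until the capital of the original test is at most $2^{-\ell}$ for the first time. From then on it acts as the original does. Copy $0$ is the test itself.

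Let $A$ be a finite set of indices. The forecaster $F^A$ applies Lemma~\ref{lem:df}, starting at $\Lambda$, to all copies of all power tests $(i,1\pm2^{-r})$ with $i\in A$. The weight of copy $\ell$ is $2^{-i-r-2}(\ell+1)^{-2}$. Capitals are real algebraic numbers, so we can decide whether a copy has started.

Thus $F^A$ gives positive forecasts and is alive wherever all $Q_i$ with $i\in A$ are alive. If $A\subseteq\{1,\dots,m\}$, then $\KK(F^A)=O(m)$. Against $F^A$, for $i\in A$,
\begin{equation}\label{eq:copy}
\text{the capital of copy $\ell$ of $(i,1\pm2^{-r})$ is at most }2^{i+r+3}(\ell+1)^2 .
\end{equation}
Take $\alpha=1/2$ and $\ell=0$, and use~\eqref{eq:gain}. At every $x$ reached by $F^A$ we get
\begin{equation}\label{eq:FA}
d(x\cnd F^A)\le d(x\cnd Q_i)+2i+8\qquad(i\in A).
\end{equation}

\section{The deficiency of extensions}\label{sec:def}

A predictor that follows a forecaster $F$ risks losing domination in one step, because $\m/F$ can jump by an arbitrarily large factor. It must therefore set aside some probability for such jumps. We show that this is cheap unless the deficiency is already high.

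Let $\mu(x)$ be the largest power of two smaller than $\m(x)$. The function $\mu$ is lower semi-computable, and $\m/2\le\mu<\m$. Fix a forecaster $F$ and a number $L=2^a$, where $a$ is an integer. Call a string $x$ reached by $F$ \emph{dangerous} if $\m(x)>LF(x)$. If $F(u)>0$ and $ub$ is dangerous, put
\[
\pi_b(u)=\frac{\mu(ub)}{LF(u)}.
\]
In all other cases put $\pi_b(u)=0$. The \emph{premium} at $u$ is $\pi(u)=\pi_0(u)+\pi_1(u)$.

\begin{lemma}\label{lem:alarm}
Let $F(x)>0$. If $x$ has a dangerous prefix, or if $\sum_{u\prec x}\pi(u)>1$, then
\[
d(x\cnd F)\ge a-\KK(F)-O(\log(|a|+2)).
\]
\end{lemma}

\begin{proof}
Let $E$ be the set of strings reached by $F$ that satisfy one of the two conditions. It is enumerable given $F$ and $a$. We claim that $\sum_{x\in E'}F(x)\le2/L$ for every prefix-free $E'\subseteq E$.

Let $B$ be the set of dangerous strings with no dangerous proper prefix. It is prefix-free, so $\sum_{v\in B}\m(v)\le1$. The strings of $E'$ that have a dangerous prefix contribute at most $\sum_{v\in B}F(v)\le1/L$. For each other $x\in E'$ we have $F(x)\le F(x)\sum_{u\prec x}\pi(u)$. So these strings contribute at most $\sum_uF(u)\pi(u)$, where $u$ ranges over the strings with no dangerous prefix. This sum is at most $\sum_{v\in B}\m(v)/L\le1/L$, which proves the claim.

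Let $N(x)$ be the supremum of $\frac L2\sum_{v\in E'}F(v)$ over finite prefix-free sets $E'\subseteq E$ of extensions of $x$. Then $N$ is a semi-measure, lower semi-computable given $F$ and $a$. On $E$ we have $N\ge LF/2$. It remains to compare $N$ with $\m$.
\end{proof}

Choosing $a=\lceil d(y\cnd F)\rceil-1$, we obtain for $y\preceq x$ with $F(x)>0$
\begin{equation}\label{eq:fall}
d(x\cnd F)\ge d(y\cnd F)-\KK(F)-O\bigl(\log(|d(y\cnd F)|+2)\bigr).
\end{equation}
For computable measures this consequence is known~\cite{chs,suv,mil}, and the proof above extends the known one to premiums.

\section{The predictor}\label{sec:H}

We define the forecasts $H_x$ by a procedure that reads the bits one at a time. It keeps an integer $m$, called the \emph{level}, and a rational number $G$, called the \emph{account}. Both start at $1$. When the bit $b$ follows $x$, the account is multiplied by $H(b\cnd x)$. At certain moments the account is also reduced, so it never exceeds $H(x)$.

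Fix a computable sequence $i_1,i_2,\dots$ in which every index occurs infinitely often. The procedure works in cycles. Cycle $j$ has three parts.

\paragraph{Diagonal step.}
If $Q_{i_j}$ is alive at the current string and gives probability at least $1/2$ to $0$, predict $(1/4,3/4)$. Otherwise predict $(3/4,1/4)$. (This step is needed only for the converse direction of Theorem~\ref{th:crit}.)

\paragraph{Active phase.}
At each string $y$, beginning with the one reached after the diagonal step, do the following. Let
\[
A=\{i\le m: Q_i\text{ is alive at }y\}.
\]
While $d(y\cnd F^A)>m^3$, increase $m$ by one and recompute $A$. This loop stops, by~\eqref{eq:FA} applied to the uniform measure. Put
\[
F=F^A,\qquad L=2^{m^2+\lceil d(y\cnd F)\rceil}.
\]
If $G\ge LF(y)$, reduce $G$ to $LF(y)$ and begin the quiet phase at $y$. (So the active phase may contain no steps.)

Otherwise predict by Lemma~\ref{lem:df}, applied from the beginning of the current phase to these tests:
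\begin{itemize}
\item the test that always chooses $t(h)_b=\m(yb)/(\m(y0)+\m(y1))$, with weight $1/2$;
\item all power tests $(i,1\pm2^{-r})$, with weights $2^{-i-r-3}$;
\item the two auxiliary tests for each $Q_i$, with weights $2^{-i-3}$.
\end{itemize}

\paragraph{Quiet phase.}
Keep $m$, $A$, $F$ and $L$ fixed, and define dangerous strings and premiums as in Section~\ref{sec:def}. Predict
\begin{equation}\label{eq:quiet}
H(b\cnd x)=\frac{F(b\cnd x)+\pi_b(x)}{1+\pi(x)}.
\end{equation}
The phase, and with it the cycle, ends at the first string $x$ at which one of the following events occurs.
\begin{itemize}
\item An \emph{alarm}: $x$ is dangerous, or $\sum_{y\preceq u\prec x}\pi(u)>1$, where $y$ is the start of the phase. In this case the level is increased by one.
\item Some $Q_i$ with $i\in A$ is not alive at $x$.
\end{itemize}
Neither event occurs at $y$. Either phase may last forever.

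\medskip
All forecasts are positive and rational. An oracle for the halting problem decides whether a forecaster is alive and whether $\m(x)$ exceeds a given rational number. It also computes $\mu$ exactly and $\m$ to any precision. Hence it computes $H$.

Let $G(x)$ be the account at $x$, after the reduction if one is made there. The \emph{reserve} at $x$ is
\[
\Gamma(x)=\log\frac{G(x)}{\m(x)}.
\]

\begin{lemma}\label{lem:reserve}
Let $m$ be the current level. The following bounds hold with absolute constants.

\textup{(a)} At the start of a quiet phase, $m^2\le\Gamma<m^2+1$.

\textup{(b)} At every string, $-8\le\Gamma\le m^2+O(m)$.

\textup{(c)} At an alarm, $\Gamma\le O(m)$.

\textup{(d)} The premiums of all steps of a quiet phase have sum at most $2$, so $\prod(1+\pi)<8$.
\end{lemma}

\begin{proof}
Part (a) follows from the choice of $L$. In a quiet phase, predictions are made only at strings $u$ that are not dangerous. There $\pi(u)\le\m(u)/(LF(u))\le1$. The phase ends as soon as the sum exceeds $1$, which gives (d).

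Consider a string $x$ of a quiet phase that starts at $y$; it may be the string where the phase ends. We have $\KK(F)=O(m)$ and $-O(m)\le d(y\cnd F)\le m^3$.

Suppose that $x$ is not dangerous. Then~\eqref{eq:quiet} and (d) give
\[
LF(x)/8\le G(x)\le LF(x).
\]
Hence $-3\le\Gamma(x)\le\log L-d(x\cnd F)$. The right-hand side is at most $m^2+O(m)$ by~\eqref{eq:fall}. If there is an alarm at $x$, it is at most $O(m)$ by Lemma~\ref{lem:alarm}.

Suppose that $x$ is dangerous. It is the first dangerous string of the phase, so
\[
\mu(x)/8\le G(x)\le LF(x)+\mu(x)\le2\m(x).
\]
Hence $-4\le\Gamma(x)\le1$. This proves (c), and also (b) for quiet phases.

It follows that every cycle begins with $\Gamma\ge-4$; for the first cycle, $0\le\Gamma(\Lambda)=O(1)$. Apart from a reduction, the diagonal step lowers $\Gamma$ by at most $2$. In the active phase the first test has capital at most $4$, so $\Gamma$ falls at most $2$ below its value at the start of that phase. Finally, whenever the active phase continues we have $G<LF(y)$, and so $\Gamma<m^2+1$.
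\end{proof}

In particular, $H\ge G\ge2^{-8}\m$.

\section{Errors on finite strings}\label{sec:finite}

Fix a computable measure $P$ and a total forecaster $Q_i$ that gives it. In this section the hidden constants may depend on $P$ and $i$. Fix a string $z$ with $P(z)>0$, and consider the run of the procedure up to $z$. It is convenient to redefine
\[
D=\max\Bigl\{2,\ \max_{y\preceq z}d(y\cnd P)\Bigr\}.
\]
The deficiency with respect to $P$ is at least $-O(1)$. So~\eqref{eq:fall} gives
\begin{equation}\label{eq:fallP}
d(x\cnd P)\ge d(y\cnd P)-O(\log D)\qquad(y\preceq x\preceq z).
\end{equation}
In particular $d(z\cnd P)=D+O(\log D)$, and it suffices to prove Theorems~\ref{th:upper} and~\ref{th:equal} with the new $D$.

Call $\alpha=1\pm2^{-r}$ \emph{admissible} if $\alpha<1$ or $P$ is non-degenerate. For such $\alpha$, formula~\eqref{eq:gain} applies to the test $(i,\alpha)$ at every step.

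\begin{lemma}\label{lem:quiet}
Let $y\preceq x\preceq z$, where $y$ and $x$ belong to one quiet phase of level $m$.

\textup{(a)} If the phase does not end at $x$ and $\alpha=1\pm2^{-r}$ is admissible, then the test $(i,\alpha)$ gains at most $O(r+\log(D+m))$ against $H$ between $y$ and $x$.

\textup{(b)} If $m\ge i$, then $\log(H/P)$ falls by at most $O(\log(D+m))$ between $y$ and $x$, even if the phase ends at $x$.
\end{lemma}

\begin{proof}
Let $F=F^A$ be the forecaster of the phase. First we run the tests against $F$, starting at $\Lambda$. Under the assumptions of either part, we claim that at $y$ and at $x$
\begin{equation}\label{eq:copy2}
\text{copy $\ell$ of $(i,1\pm2^{-r})$ has capital }O(2^r(\ell+1)^2).
\end{equation}
If $m\ge i$, then $i\in A$, and this is~\eqref{eq:copy}.

If $m<i$, we are in part (a), so $y$ and $x$ are not dangerous. At these strings $\m/F\le L\le2^{i^2+i^3}$. Multiply the capitals of all copies by $F$ and add them with weights $2^{-r-2}(\ell+1)^{-2}$. The result is a lower semi-computable semi-measure. There are finitely many possible sets $A$, so this semi-measure is $O(\m)$ with a constant that depends only on $i$. This gives~\eqref{eq:copy2} again.

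Let $C(u)$ be the capital of $(i,\alpha)$ against $F$ at $u$, and put $\lambda=\log(F(y)/P(y))$. Then $\lambda\le D+O(m)$ and
\[
\log C(y)=(\alpha-1)\Bigl(\lambda-\sum_{u\prec y}R_\alpha(F_u,P_u)\Bigr).
\]
We show that $\log C(y)\ge-O(D+m)$. For $\alpha<1$ this holds because $R_\alpha\ge0$. For $\alpha>1$, apply~\eqref{eq:copy2} to copy $0$ of $(i,1/2)$. It gives
\[
\sum_{u\prec y}R_{1/2}(F_u,P_u)\le\lambda+O(1).
\]
So $\lambda\ge-O(1)$, and by Lemma~\ref{lem:div} the sum of $R_\alpha$ is $O(D+m)$, as required.

Now take $\ell=\max\{0,\lfloor-\log C(y)\rfloor\}=O(D+m)$. Copy $\ell$ has started at some $u\preceq y$, and $C(u)\le2^{-\ell}\le2C(y)$. Its capital at $x$ is $C(x)/C(u)$. By~\eqref{eq:copy2},
\begin{equation}\label{eq:interval}
\log\frac{C(x)}{C(y)}\le O(r+\log(D+m)).
\end{equation}

For (a), compare the forecasts $h$ of $H$ and $f$ of $F$ at one step between $y$ and $x$. The observed bit $b$ does not lead to a dangerous string, so $h_b=f_b/(1+\pi)$. Also $h_c\ge f_c/(1+\pi)$ for both $c$. Therefore
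\[
\frac{h_b^{\alpha-1}p_b^{1-\alpha}}{\sum_ch_c^\alpha p_c^{1-\alpha}}
\le(1+\pi)\,\frac{f_b^{\alpha-1}p_b^{1-\alpha}}{\sum_cf_c^\alpha p_c^{1-\alpha}}.
\]
By Lemma~\ref{lem:reserve}(d), the gain against $H$ exceeds the gain against $F$ by at most $3$.

For (b), take $\alpha=1/2$. By~\eqref{eq:gain} and~\eqref{eq:interval}, $\log(F/P)$ falls by at most $O(\log(D+m))$. By~\eqref{eq:quiet} and Lemma~\ref{lem:reserve}(d), $\log(H/F)$ falls by at most~$3$.
\end{proof}

We keep track of the quantity
\[
V(x)=\log\frac{G(x)}{P(x)}=d(x\cnd P)+\Gamma(x).
\]
Except at reductions, it changes exactly as $\log(H/P)$ does.

\begin{lemma}\label{lem:few}
The level at $z$ and the number of cycles begun up to $z$ are both $O(D^{1/3})$.
\end{lemma}

\begin{proof}
Consider a quiet phase of level $m\ge i$ that ends with an alarm at a prefix of $z$. During it, $\Gamma$ falls by at least $m^2-O(m)$, by Lemma~\ref{lem:reserve}. By Lemma~\ref{lem:quiet}(b), $V$ falls by at most $O(\log(D+m))$. So the deficiency with respect to $P$ rises by at least
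\[
m^2-O(m+\log D).
\]
By~\eqref{eq:fallP}, the deficiency falls by at most $O(\log D)$ over any interval. Choose $m_0\ge i$ with $m_0=O(\log D)$ so that, for $m\ge m_0$, the rise exceeds this possible fall by at least $m^2/2$.

Suppose that $J$ alarms occur at levels at least $m_0$. Their levels are distinct. Summing over the corresponding quiet phases and the intervals between them, we get
\[
\tfrac12(1^2+\dots+J^2)\le D+O(1).
\]
Thus $J=O(D^{1/3})$. The total number of alarms is at most $m_0+J=O(D^{1/3})$.

By~\eqref{eq:FA}, an active phase does not increase the level once $m\ge i$ and $m^3\ge D+2i+8$. All other increases are caused by alarms. This proves the bound on the level.

If a cycle ends without an alarm, then a forecaster whose index is at most the level has just ceased to be alive. This happens at most once for each index.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:upper} and~\ref{th:equal}]
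Call a step \emph{exceptional} if it is a diagonal step or leads to the string at which its phase ends. Call the other steps \emph{ordinary}. By Lemma~\ref{lem:few}, there are $O(D^{1/3})$ exceptional steps. The ordinary steps form $O(D^{1/3})$ intervals, each an initial part of a phase.

Below, $\sum'$ denotes a sum over ordinary steps. At each step, $h$ and $p$ are the forecasts of $H$ and $P$, and $b$ is the observed bit.

\textbf{Part 1.} Let $S=\sum'\log(h_b/p_b)$. We show that
\begin{equation}\label{eq:S}
S\le D+O(D^{2/3}),\qquad\text{and}\qquad S\ge D-O(D^{2/3})\ \text{ if $P$ is non-degenerate.}
\end{equation}
Reductions occur only at the ends of exceptional steps. So $S$ is the total change of $V$ over ordinary steps. We have $V(\Lambda)=0$, and Lemmas~\ref{lem:reserve}(b) and~\ref{lem:few} give $V(z)=D+O(D^{2/3})$.

If $P$ is non-degenerate, any step raises $V$ by at most $\log(1/\delta)$. This gives the lower bound in~\eqref{eq:S}.

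For the upper bound it suffices to show that an exceptional step lowers $V$ by at most $O(D^{1/3})$. For the last step of a quiet phase of level $m\ge i$, this follows from Lemma~\ref{lem:quiet}(b). In the other cases we use~\eqref{eq:fallP} for the deficiency, and estimate the reserve by Lemma~\ref{lem:reserve}:
\begin{itemize}
\item At the last step of a quiet phase of level $m<i$, the reserve changes by $O(1)$.
\item If the step leads to the start of a quiet phase of level $m$, the reserve is at most $m^2+O(m)$ before it and at least $m^2$ after it.
\item Any remaining exceptional step is a diagonal step with no reduction, and it lowers the reserve by at most $2$.
\end{itemize}
This proves~\eqref{eq:S}.

\textbf{Part 2.} Let $\alpha=1\pm2^{-r}$ be admissible. On each interval of ordinary steps the test $(i,\alpha)$ gains at most $O(r+\log D)$ against $H$. For active phases this follows from Lemma~\ref{lem:df}, and for quiet phases from Lemma~\ref{lem:quiet}(a). Summing~\eqref{eq:gain}, we get
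\begin{equation}\label{eq:sum}
(\alpha-1)\Bigl(S-{\sum}'R_\alpha(h,p)\Bigr)\le O\bigl(D^{1/3}(r+\log D)\bigr).
\end{equation}

For $\alpha=1/2$, this and~\eqref{eq:S} give $\sum'R_{1/2}\le D+O(D^{2/3})$. An exceptional step has $\Hel\le2$. So Lemma~\ref{lem:div}(a) gives the second inequality of Theorem~\ref{th:upper}.

Now take $r=\lceil\frac13\log D\rceil$ and $\eta=2^{-r}$. For $\alpha=1-\eta$ we get
\begin{equation}\label{eq:up}
{\sum}'R_{1-\eta}(h,p)\le D+O(D^{2/3}\log D).
\end{equation}
Since $1/(1-\eta)=1+O(D^{-1/3})$, Lemma~\ref{lem:div}(a) gives the first inequality of Theorem~\ref{th:upper}.

Finally, let $P$ be non-degenerate. For $\alpha=1+\eta$, inequalities~\eqref{eq:S} and~\eqref{eq:sum} give
\begin{equation}\label{eq:low}
{\sum}'R_{1+\eta}(h,p)\ge D-O(D^{2/3}\log D).
\end{equation}
By Lemma~\ref{lem:div}(b) and the Hellinger bound just proved, $\sum'\KL(h,p)=O(D)$. By the same lemma, the sums in~\eqref{eq:up} and~\eqref{eq:low} differ from $\sum'\KL(h,p)$ by $O(\eta D)=O(D^{2/3})$. Each exceptional step has $0\le\KL\le\log(1/\delta)$. This proves Theorem~\ref{th:equal}.
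\end{proof}

\section{The criterion for infinite sequences}\label{sec:infinite}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Domination and computability with the oracle were shown in Section~\ref{sec:H}. If $\omega$ is random with respect to $P$, its prefixes have bounded deficiency. So the Hellinger sum is finite by Theorem~\ref{th:upper}.

Conversely, suppose that the sum is finite. Let $Q_i$ be a total forecaster for $P$. At the diagonal step of each cycle $j$ with $i_j=i$, the predictions of $H$ and $P$ differ by at least $1/4$. Hence there are only finitely many cycles along $\omega$, and some phase lasts forever.

Suppose that this phase is active. The auxiliary tests for $Q_i$ have bounded capital in it. By Lemma~\ref{lem:aux}, $H/P$ is bounded along $\omega$. Since $\m\le2^8H$, so is $\m/P$.

Suppose that the phase is quiet, with forecaster $F$. No string in it is dangerous, so $\m/F$ is bounded along $\omega$. Run the auxiliary tests for $Q_i$ against $F$ from $\Lambda$. The capital of each, multiplied by $F$, is a lower semi-computable semi-measure. So both capitals are $O(\m/F)$ and are bounded along $\omega$.

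Within the phase,~\eqref{eq:quiet} gives
\[
\Hel(H_x,F_x)\le\sum_b|H(b\cnd x)-F(b\cnd x)|\le2\pi(x),
\]
and the premiums have a finite sum. Since $\sqrt{\Hel}$ is a metric, $\sum_{x\prec\omega}\Hel(F_x,P_x)$ is finite. By Lemma~\ref{lem:aux}, $F/P$ is bounded along $\omega$, and again so is $\m/P$.

In both cases $\omega$ is random by the Schnorr--Levin theorem.
\end{proof}

\section{On the sharpness of the bounds}\label{sec:lower}

The following limits apply to every predictor that learns biased coins, whether or not it is computable in any sense.

\begin{proposition}
Let $N$ be a positive measure. Assume that for every Bernoulli measure $B$ with rational parameter in $(0,1)$, the sum of $(N(0\cnd x)-B(0\cnd x))^2$ is finite along every $B$-random sequence. Let $U$ be the uniform measure and let $c<\frac{\ln2}2$. There is a sequence along whose prefixes $z$ the deficiency $D=d(z\cnd U)$ tends to infinity, and

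\textup{(a)} $\sum_{x\prec z}(N(0\cnd x)-1/2)^2>cD$ for all sufficiently long $z$;

\textup{(b)} $\bigl|\sum_{x\prec z}\KL(N_x,U_x)-D\bigr|\ge c'\sqrt{D\log\log D}$ for some $c'>0$ and infinitely many $z$.
\end{proposition}

\begin{proof}
Let $B$ give probability $1/2+\epsilon$ to $0$, where $\epsilon>0$ is small and rational. Put
\[
\kappa=\KL(B_\Lambda,U_\Lambda)=\frac{2\epsilon^2}{\ln2}+O(\epsilon^4).
\]
Take a $B$-random sequence that obeys the law of the iterated logarithm. Along it $\m/B$ lies between two positive constants. For its prefix of length $n$ we therefore have $D=n\kappa+X_n+O(1)$, where $X_n$ is a centered random walk whose steps have positive variance.

The errors of $N$ with respect to $B$ are square summable. By the Cauchy--Schwarz inequality, the sum of their first $n$ absolute values is $O(\sqrt n)$. So the sum in (a) is $n\epsilon^2+O(\sqrt n)$, which proves (a) for small $\epsilon$. The function $\KL(\cdot,U_\Lambda)$ is bounded, and is Lipschitz near $B_\Lambda$. So the sum in (b) is $n\kappa+O(\sqrt n)$, and (b) follows from the law of the iterated logarithm.
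\end{proof}

\begin{remark}
For a predictor that dominates $\m$, non-degeneracy in Theorem~\ref{th:equal} cannot be replaced by positivity. Let $P$ be a positive computable measure with $P(1\cnd0^n)=2^{-2^n}$. The sequence of zeros has positive probability, so it is random. However, $H(1\cnd0^n)\ge H(0^n1)\ge c/n^2$ for some $c>0$ and all $n\ge1$. Hence $\KL(H_{0^n},P_{0^n})\ge c2^n/n^2-1$, which is unbounded.
\end{remark}

\section{Open questions}

The best possible remainder in Theorem~\ref{th:equal} lies between $\sqrt{D\log\log D}$ and $D^{2/3}\log D$. In our proof the exponent $2/3$ balances the size of the reserve against the number of switches. Can it be lowered to $1/2$?

The expected error of $H$ is linear in $\KK(P)$. In contrast, the constants that we obtain in Theorems~\ref{th:upper} and~\ref{th:equal} grow with the index of a forecaster for $P$, which may be exponential in $\KK(P)$. Can these constants be made polynomial in $\KK(P)$ (for fixed $\delta$) while keeping domination, the criterion and the exact leading terms?

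\end{document}
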